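# Private classification in metric spaces: support functions need a kernel, interior points need Property A

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the metric spaces in which well-separated clusters can be classified under differential privacy with a sample size independent of the cluster radius. A support function can be published if and only if the space embeds coarsely into Hilbert space. Interior points of the clusters can be published if and only if the space has Yu's Property A. When the condition fails, the sample size grows at least like $\log^* r$ in the radius $r$, and this rate is attained up to powers of $\log\log^* r$. Both characterizations follow from a structure theorem for arbitrary losses: a private learner that works at a sufficiently large scale can be replaced by a stable rule that reads a single example. The theorem allows $\delta$ up to a constant multiple of $1/n$.

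**Keywords:** Differential privacy, Data description, Multi-class classification, Kernel methods, Coarse embedding, Property A

# Chapter 1. Introduction

## 1.1 Problem Description: Describing Private Data

Suppose that each class of a labelled dataset occupies a few balls of radius $r$ in a metric space, and that other classes stay at distance at least $R$ from their centers. Without privacy this problem is easy in every space. Once $R>3r$, one stored example classifies its entire ball. Differential privacy forbids publishing that example, so we ask what can be published instead, and in which spaces.

## 1.2 The Privacy of Kernel Supports and Interior Points

Park [22] gives an answer for Euclidean data, based on support vector data description [23]. The method perturbs a center in kernel space, divides the data space into cells, and labels the cells by a noisy vote. It then publishes either the support function or labelled interior points, called equilibrium points.

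This raises three questions. Could a private method succeed where no useful kernel exists? Could it do better than voting in cells? Are the two forms of release equally demanding?

## 1.3 Research Motivation and Contribution

We show that the answer to all three questions is no, provided that the sample size must not grow with the radius. This proviso holds automatically in spaces that can be rescaled.

- **Voting in cells is universal** (Theorem 4.2, Corollary 4.4). For any loss in $[0,1]$, the best large-scale error of an $(\epsilon,\delta)$-private learner with $n$ examples equals that of a stable one-example rule, up to $4\sqrt{n\delta}$ and a term of order $e^{-\epsilon n/2}/\delta$.
- **Kernels are necessary and sufficient** (Theorem 6.1). One ball can be described privately with a bounded sample if and only if the space embeds coarsely into Hilbert space. In that case $M$ balls in $c$ classes can be learned with *pure* privacy and error $O(M\log(cn)/(\epsilon n))$.
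- **Interior points need strictly more** (Theorem 6.2). They can be released with a bounded sample if and only if the space has Property A.
- **There is a gap** (Theorems 6.1, 6.2 and 7.1). For both tasks the sample size is either $O(1)$ or $\Omega(\log^* r)$, and nearly $\log^* r$ occurs.

The lower bounds place no restriction on the algorithm or on the margin $R$.

## 1.4 Organization of the Paper

Chapters 2 and 3 cover earlier work and definitions. Chapter 4 proves the structure theorem. Chapter 5 constructs the classifiers, and Chapter 6 proves the two characterizations. Chapter 7 gives examples, and Chapter 8 concludes.

# Chapter 2. Literature Review

## 2.1 Private learning and stability

Bun et al. [8] and Alon et al. [1] proved $\log^*$ lower bounds for private thresholds, and Cohen et al. [10] nearly matched them. Our Lemma 4.1 adapts the Ramsey method of [1]. The new step is to apply it along a reversible Markov chain obtained by duality, which turns an impossibility argument into a construction.

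Ghazi et al. [16] obtained private learners from stable ones by correlated sampling, and Algorithm 1 follows that idea. Bun et al. [7] converted private algorithms into replicable ones with roughly quadratically *more* examples. We convert them into rules with *one* example, at the price of a smaller scale.

Recent work characterizes the private sample complexity of binary hypothesis classes combinatorially [27], and separates online from private learnability for partial classes [26]. To our knowledge, the geometric characterizations below are new.

## 2.2 Kernels and geometry

Ashlagi et al. [5] observed that balls with a wide margin are learnable in every metric space. They also showed that non-private margin learning does not always reduce to a linear embedding.

Feldman and Xiao [15] related pure privacy to one-way communication, and Andoni et al. [2] related communication to embeddings of normed spaces. That route does not cover $\delta>0$. Hashing followed by private counting is used in [11, 19], and Chapter 5 is a variant of it.

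Property A is due to Yu [25]. Nowak [20] and Arzhantseva et al. [4] separated it from coarse embeddability. See [21] for background.

# Chapter 3. Preliminaries

## 3.1 Differential privacy

**Definition 3.1.** *(Differential privacy [13])* A mechanism $\mathcal A$ is $(\epsilon,\delta)$-private if
$$\Pr[\mathcal A(D)\in S]\le e^\epsilon\Pr[\mathcal A(D')\in S]+\delta$$
for all events $S$ and all datasets $D,D'$ differing in one entry.

By integration, the same inequality holds for expectations of $[0,1]$-valued functions. We write TV for total variation distance and use the following standard facts.

**Property 1.** *(Stable histogram [24])* Let each example cast at most one vote. Add $\mathrm{Lap}(2/\epsilon)$ noise to every nonzero count, and release the items whose noisy count exceeds $1+\frac2\epsilon\ln\frac2\delta$. This is $(\epsilon,\delta)$-private. An item with at least $1+\frac2\epsilon\ln\frac2{\beta\delta}$ votes is released with probability at least $1-\beta$.

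**Property 2.** *(Correlated sampling [17])* Given countably many distributions $\mu_z$ on a countable set, there is a random map $H$ with $H(z)\sim\mu_z$ and $\Pr[H(z)\ne H(z')]\le2\,\mathrm{TV}(\mu_z,\mu_{z'})$.

**Property 3.** *(Minimax)* Consider finitely many continuous convex functions on a compact convex subset of $\mathbb R^d$. If every convex combination of them is nonpositive somewhere, then all of them are nonpositive at a common point.

## 3.2 Large-scale geometry

Let $(X,\rho)$ be a countable metric space, with closed balls $B(x,r)$. Separable spaces reduce to this case by rounding to a countable dense subset, which changes the radii below by at most an additive constant.

**Definition 3.2.** *(Coarse embedding)* A map $\Phi$ from $X$ to a Hilbert space is a coarse embedding if
$$\omega_-(\rho(x,y))\le\|\Phi(x)-\Phi(y)\|\le\omega_+(\rho(x,y))$$
for some nondecreasing real functions $\omega_\pm$ with $\omega_-(t)\to\infty$.

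**Definition 3.3.** *(Property A)* $X$ has Property A if, for all $r,\eta>0$, there are $R<\infty$ and distributions $\xi_x$ on $B(x,R)$ such that $\mathrm{TV}(\xi_x,\xi_y)\le\eta$ whenever $\rho(x,y)\le r$.

This is the Higson–Roe form of the property. It agrees with Yu's definition for spaces of bounded geometry [21].

## 3.3 Learning tasks

**Definition 3.4.** *(Clustered distribution)* A distribution on $X\times\{0,1,\dots,c\}$ is $(M,r,R)$-clustered if there are $M$ centers, labelled in $\{1,\dots,c\}$, such that every $(x,y)$ in its support satisfies two conditions:

1. If $y\ne0$, then $x$ is within $r$ of a center labelled $y$.
2. The point $x$ is at distance at least $R$ from every center whose label is not $y$.

The label $0$ marks outliers.

**Definition 3.5.** *(Describer and locator)* An *$r$-describer* outputs a classifier with expected error at most $1/4$ on every $(1,r,R)$-clustered distribution with $c=1$. An *$r$-locator*, given samples from any distribution on any ball $B(z,r)$, outputs a point of $B(z,R)$ with probability at least $3/4$. In both cases $R$ is any finite number fixed with the algorithm.

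Fix $\epsilon\in(0,1]$. Let $N_{\rm desc}(r)$ and $N_{\rm loc}(r)$ be the least $n$ for which such an algorithm exists with $n$ i.i.d. examples and $(\epsilon,\frac1{400n})$-privacy. The value is $\infty$ if there is none.

The order of $\delta$ is the largest meaningful one. At $\delta=1/n$ one may publish a random example, which is a locator in every space.

# Chapter 4. Differentially private learning at large scale

## 4.1 Stable rules

A *finite problem* consists of a finite set $Z$ of examples with a pseudometric $\rho$, a finite set $\Omega$ of outputs, and a loss $\ell:Z\times\Omega\to[0,1]$. An algorithm $\mathcal A$ has *error at most $\alpha$ at scale $r$* if
$$\mathbb E_{D\sim P^n,\;z\sim P}\;\ell(z,\mathcal A(D))\le\alpha$$
for every $P$ whose support has diameter at most $r$.

A *rule* assigns a distribution $\mu_z$ on $\Omega$ to each example $z$. Its error is $\max_z\ell(z,\mu_z)$, where functions of the output are extended to distributions by averaging. The rule is *$(r,\eta)$-stable* if $\mathrm{TV}(\mu_z,\mu_{z'})\le\eta$ whenever $\rho(z,z')\le r$.

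## 4.2 From a private learner to a stable rule

We first show that, on a suitable index set, a privately generated sequence has nearly the same mean on every side of its input.

**Lemma 4.1.** *(Flat means)* For $n\ge1$, $\epsilon>0$ and $\gamma\in(0,1)$ there is an integer $J$, with $\log^*J=O(n+\log^*(e^\epsilon/\gamma))$, for which the following holds.

Let a mechanism map $n$-subsets $t\subset[J]$ to pairs of sequences $Y,Y'\in[0,1]^J$. Suppose it is $(\epsilon,\delta)$-private when $t$ is read as an increasing tuple. Then there is $I\subset[J]$ with $|I|\ge(n+1)^2/\gamma$ such that the numbers
$$\mathbb E_tY_u\qquad(t\subset I,\ u\in I\setminus t)$$
differ from one another by at most $n\delta+\gamma$. The same holds for $Y'$ on the same set $I$.

**Proof** Put $K=\lceil(4ne^\epsilon/\gamma)^2\rceil$ and $m=n+2K+1$, so that $m\ge(n+1)^2/\gamma$. Color each set $S=\{s_0<\dots<s_{n+1}\}$ by the numbers
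$$\mathbb E_{S\setminus\{s_i,s_{n+1}\}}Y_{s_i},\qquad \mathbb E_{S\setminus\{s_i,s_{i+1}\}}\big[Y_{s_i}Y_{s_{i+1}}\big]\qquad(0\le i\le n)$$
and their analogues for $Y'$, all rounded down to multiples of $1/K$. There are at most $(K+1)^{4(n+1)}$ colors.

Ramsey's theorem gives a monochromatic set of size $m+1$. By the Erdős–Rado bound [14], it suffices that $J$ be a tower of height $O(n)$ topped by a polynomial in $m$ and the number of colors. Delete the largest element of this set to obtain $I$.

Say that $u\notin t$ lies in gap $i$ if exactly $i$ elements of $t$ are below it. There are numbers $L_i,C_i\ge0$ such that, inside $I$,
$$\mathbb E_tY_u\in[L_i,L_i+1/K],\qquad \mathbb E_t[Y_uY_{u'}]\in[C_i,C_i+1/K]$$
whenever $u$ lies in gap $i$ and, in the second formula, $u'\neq u$ lies there too.

Fix $1\le i\le n$. Split $I$ in increasing order as
$$t_1<\dots<t_{i-1}<B_-<t_i<B_+<t_i'<t_{i+1}<\dots<t_n,$$
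with $|B_\pm|=K$. Let $t'$ be $t$ with $t_i$ replaced by $t'_i$, and put
$$\Delta=\frac1K\sum_{u\in B_+}Y_u-\frac1K\sum_{u\in B_-}Y_u .$$
Under $t$, the mean of $\Delta$ is within $1/K$ of $L_i-L_{i-1}$. Under $t'$, both blocks lie in gap $i-1$, so
$$K^2\,\mathbb E_{t'}\Delta^2\le2K+2K(K-1)(C_{i-1}+1/K)-2K^2C_{i-1}\le4K .$$
Since $|\Delta|\le1$, privacy gives $\mathbb E_t|\Delta|\le2e^\epsilon/\sqrt K+\delta$. Hence
$$|L_i-L_{i-1}|\le\delta+2e^\epsilon/\sqrt K+1/K.$$
Summing over $i$, any two of the means differ by at most $n\delta+4ne^\epsilon/\sqrt K\le n\delta+\gamma$. The argument for $Y'$ is identical. ∎

**Theorem 4.2.** *(One example suffices)* For $n\ge1$, $\epsilon>0$ and $\eta\in(0,1)$ there is $T=T(n,\epsilon,\eta)$, with
$$\log^*T=O\big(n+\log^*(e^\epsilon/\eta)\big),$$
such that the following holds for every finite problem and every $r>0$. If an $(\epsilon,\delta)$-private algorithm with $n$ examples has error at most $\alpha$ at scale $Tr$, then some $(r,\eta)$-stable rule has error at most
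$$\alpha'=\alpha+4\sqrt{n\delta}+\eta .$$

**Proof** We may assume $n\delta\le1$. By shuffling its input, we may also assume that the algorithm $\mathcal A$ is symmetric. Set
$$\lambda=\eta/2,\qquad\gamma=\eta^2/100,\qquad k=\lceil16/\eta^3\rceil,\qquad T=kJ,$$
with $J$ from Lemma 4.1.

*Step 1: a Markov chain.* Fix a distribution $p$ on $Z$ and a distribution $q$ on pairs at distance at most $r$. By Property 3, it suffices to find a rule with
$$\mathbb E_p\,\ell(z,\mu_z)\le\alpha',\qquad\mathbb E_q\,\mathrm{TV}(\mu_z,\mu_{z'})\le\eta.\tag{4.1}$$
We may take $q$ symmetric. Let $Q$ draw $(z,z)$ with $z\sim p$ with probability $1-\lambda$, and draw from $q$ otherwise. Let $\pi$ be the marginal of $Q$. Examples outside the support of $\pi$ play no role in (4.1).

Define the transition matrix
$$W(z,z')=\tfrac12\mathbf 1[z=z']+\tfrac12\,Q(z,z')/\pi(z).$$
It is self-adjoint on $L^2(\pi)$ with spectrum in $[0,1]$, and each step moves by at most $r$. Let $v_1,\dots,v_{J+1}$ be the stationary chain with transition matrix $W^k$. Its range has diameter at most $Tr$. Write $(v,w)$ for a pair distributed as $(v_1,v_2)$.

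*Step 2: comparing the past with the future.* We claim that there are rules $\mu^+,\mu^-$ with
$$\mathbb E\,\ell(v,\mu^+_v)\le\alpha+n\delta+2\gamma,\tag{4.2}$$
$$\mathbb E\,\mathrm{TV}(\mu_v^+,\mu_w^-)\le n\delta+\gamma.\tag{4.3}$$

Fix a test function $g:Z\times Z\times\Omega\to[0,1]$. On input $t$, draw the chain, draw $o\sim\mathcal A(v_{t_1},\dots,v_{t_n})$, and output
$$Y_u=\ell(v_u,o),\qquad Y'_u=g(v_u,v_{u+1},o).$$
This mechanism is $(\epsilon,\delta)$-private in $t$ for each fixed path, and hence also after averaging over paths. Let $I$ be given by Lemma 4.1.

Draw $t_1,\dots,t_n,u$ independently and uniformly from $I$. Applying the accuracy of $\mathcal A$ to the empirical distribution of $(v_s)_{s\in I}$ gives $\mathbb EY_u\le\alpha$. The indices are distinct with probability at least $1-\gamma$, so some choice of distinct indices has $\mathbb E_tY_u\le\alpha+\gamma$. By the lemma, every such choice has $\mathbb E_tY_u\le\alpha+n\delta+2\gamma$.

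Now choose $a<t_1<\dots<t_n<b$ in $I$. Let $\mu^+_z$ be the law of $o$ given $v_b=z$, and let $\mu^-_z$ be its law given $v_{a+1}=z$. The Markov property gives two facts:

- Given $(v_b,v_{b+1})=(v,w)$, the output $o$ has law $\mu_v^+$.
- Given $(v_a,v_{a+1})=(v,w)$, the output $o$ has law $\mu_w^-$.

Thus (4.2) holds, and
$$\mathbb E\big[g(v,w,\mu_v^+)-g(v,w,\mu_w^-)\big]=\mathbb E_tY'_b-\mathbb E_tY'_a\le n\delta+\gamma.\tag{4.4}$$

The pairs of rules satisfying (4.2) form a compact convex set. The left side of (4.4) is linear in the pair and linear in $g$. By Property 3, a single pair satisfies (4.2) together with (4.4) for all $\{0,1\}$-valued $g$. Maximizing over $g$ gives (4.3).

*Step 3: smoothing.* Fix $o_0\in\Omega$. For $F$ in the Euclidean unit ball of $\mathbb R^\Omega$, let $[F]$ be the distribution that gives mass $F(o)^2$ to each $o$ and adds the remaining mass at $o_0$. By Cauchy–Schwarz,
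$$\mathrm{TV}([F],[F'])\le\sum_o|F(o)^2-F'(o)^2|\le2\|F-F'\|.\tag{4.5}$$
We also use the standard inequality $\|\sqrt\nu-\sqrt{\nu'}\|^2\le2\,\mathrm{TV}(\nu,\nu')$.

Put $f^\pm(z)=\sqrt{\mu_z^\pm}$ and $F=W^kf^-$, and define $\mu_z=[F(z)]$. Since $F(v)=\mathbb E[f^-(w)\mid v]$, Jensen's inequality and (4.3) give
$$\mathbb E\|f^+(v)-F(v)\|^2\le2(n\delta+\gamma).$$
By (4.2) and (4.5),
$$\mathbb E_\pi\ell(z,\mu_z)\le\alpha+n\delta+2\gamma+2\sqrt{2(n\delta+\gamma)}\le\alpha+4\sqrt{n\delta}+\eta/2 .$$
Because $\pi\ge(1-\lambda)p$, replacing $\pi$ by $p$ adds at most $\lambda$. This proves the first half of (4.1).

For the second half, $f^-$ has norm one in $L^2(\pi;\mathbb R^\Omega)$, so
$$\lambda\,\mathbb E_q\|F(z)-F(z')\|^2=4\langle F,(\mathrm{Id}-W)F\rangle_\pi\le4\max_{0\le s\le1}s^{2k}(1-s)\le\frac2k .$$
By (4.5), $\mathbb E_q\mathrm{TV}(\mu_z,\mu_{z'})\le2\sqrt{2/(\lambda k)}\le\eta$. ∎

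## 4.3 From a stable rule to a private learner

**Algorithm 1** Voting in cells

**Require:** A rule $\mu$ and examples $z_1,\dots,z_n$.

1. Draw $H$ from Property 2, independently of the data.
2. Apply Property 1 to the votes $H(z_1),\dots,H(z_n)$.
3. Return a released output, or a fixed default if there is none.

**Theorem 4.3.** *(Privacy and error bound)* Algorithm 1 is $(\epsilon,\delta)$-private. If $\mu$ is $(r,\eta)$-stable with error $\alpha$, then the algorithm has error at most $\alpha+2n\eta+\beta$ at scale $r$, where $\beta=\frac2\delta e^{-\epsilon(n-1)/2}$.

**Proof** Privacy follows from Property 1. Let $z$ be the test example. All $n$ votes equal $H(z)$, except with probability at most $2n\eta$. In that case $H(z)$ is returned, except with probability at most $\beta$. Finally, $\mathbb E\,\ell(z,H(z))\le\alpha$. ∎

**Corollary 4.4.** *(Large-scale error)* Consider any family of finite problems. Let $E(n,\epsilon,\delta)$ be the supremum, over its problems and all $r$, of the best error at scale $r$ of an $(\epsilon,\delta)$-private algorithm with $n$ examples. Let $E_*$ be the supremum, over its problems and all $r,\eta>0$, of the best error of an $(r,\eta)$-stable rule. Then
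$$E_*-4\sqrt{n\delta}\;\le\;E(n,\epsilon,\delta)\;\le\;E_*+\tfrac2\delta e^{-\epsilon(n-1)/2}.$$

**Proof** The best error of an $(r,\eta)$-stable rule can only increase as $\eta$ decreases. Let $\eta\to0$ in Theorems 4.2 and 4.3. ∎

# Chapter 5. Differentially private multi-class classification

We build two classifiers. The *kernel version* assumes a coarse embedding, and the *point version* assumes Property A. Fix $r$ and $n\ge2$, and put $\eta=(n+1)^{-3}$.

## 5.1 Phase I: Drawing the cells

Both versions draw a random map $H$, independently of the data, such that
$$\Pr[H(x)\ne H(x')]\le\eta\quad\text{whenever }\rho(x,x')\le r.\tag{5.1}$$

In the kernel version, let $\phi$ be the feature map of the kernel $\exp(-s\|\Phi(x)-\Phi(x')\|^2)$. Let $H(x)$ list the signs of $b=\lceil3\ln(1/\eta)\rceil$ independent Gaussian projections of $\phi(x)$. Two points disagree in a given sign with probability equal to their angle divided by $\pi$ [9]. Hence (5.1) holds for small $s$. Choose $R_0$ so that the kernel is at most $1/2$ at distances at least $R_0$. Such pairs share a cell with probability at most $(2/3)^b\le\eta$.

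In the point version, apply Property 2 to the distributions $\xi_x$ of Definition 3.3 with tolerance $\eta/2$. This gives $H:X\to X$ satisfying (5.1), with $\rho(x,H(x))\le R_0$ for some $R_0$.

In both versions, set $R=2R_0+r+1$.

## 5.2 Phase II: Counting privately

The kernel version publishes $H$ and, for each class $y\ge1$, the support function
$$\hat f_y(x)=\#\{i:y_i=y,\ H(x_i)=H(x)\}+\zeta_{y,H(x)},$$
where the $c2^b$ variables $\zeta$ are independent $\mathrm{Lap}(2/\epsilon)$. The table of counts has $\ell_1$-sensitivity two, so this is $(\epsilon,0)$-private [13].

The point version applies Property 1 to the votes $(H(x_i),y_i)$ with $y_i\neq0$. It publishes only the released labelled points, and it is $(\epsilon,\delta)$-private.

## 5.3 Phase III: Classifying new data

The kernel version predicts a class with $\hat f_y(x)\ge\tau$, where $\tau=\frac2\epsilon\ln(c2^bn)$. The point version predicts the label of the nearest published point within distance $R_0$. Each predicts $0$ if there is no candidate.

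**Theorem 5.1.** *(Error bound)* On every $(M,r,R)$-clustered distribution, the expected errors of the kernel and point versions are, respectively,
$$O\!\left(\frac{M\log(cn)}{\epsilon n}\right)\qquad\text{and}\qquad O\!\left(\frac{M\log(n/\delta)}{\epsilon n}\right).$$

**Proof** Consider the $n$ training examples together with the test example. Assign each non-outlier to the first center of its class within distance $r$. Except with probability $O(1/n)$, each of them shares a cell with its center.

For an integer $m$, at most $Mm$ non-outliers share their center with fewer than $m$ other examples. By exchangeability, the test example is one of these with probability at most $Mm/(n+1)$. Suppose it is not.

For the kernel version, take $m=\lceil2\tau\rceil$. Examples with different labels are at distance at least $R-r\ge R_0$. Except with probability $O(1/n)$, no two of them share a cell and every noise variable is below $\tau$ in absolute value. At the test point, every wrong class then scores below $\tau$. The correct class, if it is not $0$, scores above $\tau$.

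For the point version, take $m=\lceil1+\frac2\epsilon\ln\frac{2n}\delta\rceil$. A published point labelled $y$ is within $R_0+r$ of a center labelled $y$. It is therefore farther than $R_0$ from every example with another label, so no wrong nonzero label is ever predicted. If the test example $(x,y)$ has $y\ne0$, then $(H(x),y)$ receives at least $m$ votes. It is published with probability at least $1-1/n$, and the prediction is then correct. ∎

# Chapter 6. Releasing the differentially private model

## 6.1 When a support function can be published

**Theorem 6.1.** *(Kernels are necessary)* The following are equivalent.

(a) $N_{\rm desc}(r)$ is bounded in $r$.

(b) $X$ embeds coarsely into Hilbert space.

(c) For all $n\ge2$, $c$ and $r$, there are $R$ and an $(\epsilon,0)$-private learner with expected error $O(M\log(cn)/(\epsilon n))$ on every $(M,r,R)$-clustered distribution.

If these conditions fail, then $N_{\rm desc}(r)=\Omega(\log^*r)$.

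**Proof** Theorem 5.1 gives (b)⇒(c). Taking $M=c=1$ gives (c)⇒(a). It remains to prove the lower bound when (b) fails. In that case $X$ is unbounded.

Call a map $\phi$ from $X$ to the unit sphere of a Hilbert space *$j$-good* if, for some $R_j<\infty$,
$$\|\phi(x)-\phi(y)\|\le2^{-j}\ \text{ when }\rho(x,y)\le j,\qquad\|\phi(x)-\phi(y)\|\ge0.06\ \text{ when }\rho(x,y)\ge R_j.$$
Suppose a $j$-good map $\phi_j$ exists for every $j\ge1$. Following [12], put $\Phi(x)=\bigoplus_j(\phi_j(x)-\phi_j(x_0))$. Then
$$0.06^2\,\#\{j:R_j\le\rho(x,y)\}\le\|\Phi(x)-\Phi(y)\|^2\le4\rho(x,y)+1,$$
so $\Phi$ is a coarse embedding. We may therefore fix $j$ for which no $j$-good map exists. Put $\eta=4^{-j}/100$.

Suppose that a private $r$-describer as in Definition 3.5 uses $n$ examples and margin $R$, and that $r\ge jT(n,\epsilon,\eta)$. We construct a $j$-good map.

Let $S\subset X$ be finite and contain two points at distance at least $2(R+r)$. Define a finite problem by
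$$Z=\{(x,y)\in S^2:\rho(x,y)\ge R+r\},\qquad\Omega=\{0,1\}^S,$$
$$\ell((x,y),h)=\tfrac12\big(1-h(x)+h(y)\big).$$
The distance between two pairs is the distance between their first coordinates.

Given a dataset of pairs, replace each $(x,y)$ by the labelled example $(x,1)$ or $(y,0)$ according to a fair coin. Run the describer and restrict its output to $S$. This preserves privacy.

For a distribution on $Z$ of diameter at most $r$, let $z$ be the first coordinate of any pair in its support. All positive examples are within $r$ of $z$, and all negative examples are at distance at least $R$ from $z$. So this algorithm has error at most $1/4$ at scale $r$.

Theorem 4.2 gives a $(j,\eta)$-stable rule with error at most $\frac14+\frac15+\eta\le0.46$. The function $h(x)-h(y)\in[-1,1]$ therefore has mean at least $0.08$ under $\mu_{(x,y)}$, and at most $-0.08$ under $\mu_{(y,x)}$. Hence
$$\mathrm{TV}(\mu_{(x,y)},\mu_{(y,x)})\ge0.08.$$

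Every $x\in S$ is the first coordinate of some pair in $Z$. Let $\nu_x$ be the distribution that the rule assigns to one such pair. By stability,

- $\mathrm{TV}(\nu_x,\nu_y)\le\eta$ when $\rho(x,y)\le j$;
- $\mathrm{TV}(\nu_x,\nu_y)\ge0.08-2\eta\ge0.06$ when $\rho(x,y)\ge R+r$.

Since $\mathrm{TV}(\nu,\nu')\le\|\sqrt\nu-\sqrt{\nu'}\|\le\sqrt{2\,\mathrm{TV}(\nu,\nu')}$, the map $x\mapsto\sqrt{\nu_x}$ is $j$-good on $S$, with $R_j=R+r$.

Let $S$ increase to $X$ and take a pointwise subsequential limit of the Gram matrices. The limit is positive semidefinite with unit diagonal, and its feature map is $j$-good on $X$. This is a contradiction.

Thus $r<jT(N_{\rm desc}(r),\epsilon,\eta)$ whenever $N_{\rm desc}(r)$ is finite. Since $j$ and $\eta$ are fixed, the bound on $\log^*T$ finishes the proof. ∎

## 6.2 When interior points can be released

**Theorem 6.2.** *(Interior points and Property A)* The following are equivalent.

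(a) $N_{\rm loc}(r)$ is bounded in $r$.

(b) $X$ has Property A.

If these conditions hold, the point version of Chapter 5 applies. If they fail, then $N_{\rm loc}(r)=\Omega(\log^*r)$.

**Proof** Assume (b). Run the point version with all labels equal to $1$ and $\delta=1/(400n)$. For a large $n$ independent of $r$, Theorem 5.1 shows that some point is published with probability at least $3/4$. Every published point is within $R_0+r$ of the center, which proves (a).

Now suppose Definition 3.3 fails for radius $r_0$ and tolerance $12\eta$. We may assume $\eta\le0.05$. Suppose a private $r$-locator uses $n$ examples, has output radius $R$, and satisfies $r\ge r_0T(n,\epsilon,\eta)$.

For a finite $S\subset X$, take $Z=\Omega=S$ and
$$\ell(x,o)=\mathbf 1[\rho(x,o)>R'],\qquad R'=2R+r.$$
Round the locator's output to the nearest point of $S$. A distribution of diameter at most $r$ lies in $B(z,r)$ for some $z\in S$. With probability at least $3/4$, the rounded output is within $2R$ of $z$. So the error at scale $r$ is at most $1/4$.

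Theorem 4.2 gives an $(r_0,\eta)$-stable rule with $\mu_x(B(x,R'))\ge1/2$ for all $x\in S$. We next remove its distant mass.

Put $R''=R'+r_0/\eta$. Let $\chi$ equal $1$ on $[0,R']$, vanish beyond $R''$, and be linear in between. The measures $\tilde\mu_x(o)=\chi(\rho(x,o))\mu_x(o)$ have mass at least $1/2$. They satisfy $\|\tilde\mu_x-\tilde\mu_y\|_1\le3\eta$ when $\rho(x,y)\le r_0$, so after normalization their TV distance is at most $6\eta$.

By Property 2, $S$ has a random partition into cells of diameter at most $2R''$ that separates each such pair with probability at most $12\eta$. Extend it to $X$ by singletons.

Partitions of $X$ with this diameter bound form a compact subset of $\{0,1\}^{X\times X}$. Let $S$ increase to $X$ and take a weak subsequential limit. Separating a given pair is a clopen event, so its probability remains at most $12\eta$.

Fix an enumeration of $X$, and let $\xi_x$ be the law of the first point in the cell of $x$. These distributions satisfy Definition 3.3 for $(r_0,12\eta)$, a contradiction. Thus $r<r_0T(N_{\rm loc}(r),\epsilon,\eta)$ whenever $N_{\rm loc}(r)$ is finite, and the lower bound follows. ∎

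## 6.3 Comparison of the two releases

Property A implies coarse embeddability, because the maps $x\mapsto\sqrt{\xi_x}$ supply $j$-good maps for every $j$. The converse fails, even for families of bounded-degree graphs [4].

Releasing interior points is therefore strictly more demanding than publishing a support function. This holds however the points are computed, including as equilibria of a gradient system.

# Chapter 7. Examples

## 7.1 The gap is nearly sharp

We use one published algorithm. By [10], given a multiset of $m$ elements of $\{0,\dots,2r\}$, an $(\epsilon,\delta)$-private algorithm can return a value between their minimum and maximum with probability $0.99$, for some $m=\epsilon^{-1}\log^*r\cdot\mathrm{polylog}(\log^*r/\delta)$.

**Theorem 7.1.** *(Graphs with few short cycles)* Let $X$ be a countable connected graph with finitely many cycles of each length. For large $r$, both $N_{\rm loc}(r)$ and $N_{\rm desc}(r)$ are at most $\log^*r\cdot(\log\log^*r)^{O(1)}$.

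**Proof** Take $r$ to be an integer, and fix a geodesic between every two vertices. Group the examples into triples. Replace each triple by a median, meaning a vertex on all three geodesics, or by its first member if there is none. Group the medians into pairs $(a,b)$. The locator then has three steps.

1. Take $3m$ pairs, where $m$ is as above and at least a large constant. Cap their distances at $2r$, and discard the $m$ smallest and the $m$ largest. Apply [10] to the rest to obtain a value $L$.
2. Run a large constant number of rounds. In each round, give the vertices independent uniform priorities and take $O(\epsilon^{-1}\log(1/\delta))$ fresh pairs. Each pair considers the first $L+1$ vertices of its geodesic, or all of them if there are fewer. It votes for the one of lowest priority, as in Broder's min-wise hashing. Apply Property 1.
3. Output a released vertex, or a fixed vertex $x_0$ if there is none.

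*Privacy.* An example affects either one entry of the trimmed multiset or one vote. The algorithm is therefore $(\epsilon,\delta)$-private.

*Accuracy.* Let the data lie in $B(z,r)$. Every vote lies in $B(z,4r)$. The centers $z$ within distance $2r$ of a cycle of length at most $4r$ form a bounded set. For these centers every possible output is acceptable once $R$ is large.

For any other $z$, the paths of the breadth-first tree of $B(z,r)$ are the only geodesics between its vertices. It remains to show that some vertex is released.

Put $\theta=1/384$. Let $C$ consist of the vertices whose subtree has probability at least $\theta$. It is a union of at most $1/\theta$ paths from the root. A median lies in a subtree only if two members of its triple do. The maximal subtrees outside $C$ have masses $p_i<\theta$, so a median misses $C$ with probability at most $\sum_i3p_i^2\le3\theta$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $0.98$ the value $L$ satisfies
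$$\Pr[\rho(a,b)\le L]\ge\tfrac14,\qquad\Pr[\rho(a,b)\ge L]\ge\tfrac14 .$$
The first bound gives a vertex $y$ with $\Pr[a\in B(y,L)]\ge1/4$. We claim that
$$\Pr[a\in B(y,2L),\ \rho(a,b)\ge L]\ge1/32.$$
If $\Pr[b\notin B(y,2L)]\ge1/8$, use the event that $a\in B(y,L)$ and $b\notin B(y,2L)$. Otherwise the probability is at least $1/4-1/8$.

With probability at least $1/32-6\theta=1/64$, this event holds and also $a,b\in C$. The pair then chooses its vote among $L+1$ vertices of the set $U=C\cap B(y,3L)$, and
$$|U|\le(6L+1)/\theta\le2304(L+1).$$
The lowest-priority vertex of $U$ is uniform in $U$. Averaged over the priorities, its probability of receiving a pair's vote is thus at least $c_0=1/(64\cdot2304)$. So with probability at least $c_0/2$ over the priorities, that vote probability is at least $c_0/2$.

For large enough constants, Chernoff's bound and Property 1 show that the whole locator succeeds with probability at least $0.95$.

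*Description.* First estimate the mass of the positive class on $O(1/\epsilon)$ separate examples, using Laplace noise. The estimate is within $0.05$ with probability $0.99$. If it is below $0.1$, predict $0$ everywhere, which errs on mass at most $0.15$.

Otherwise the positive mass is at least $0.05$. Take a fresh sample larger by a constant factor, and run the symmetrized locator on its first positive examples, padding with $x_0$ if necessary. One example changes this multiset in at most one entry, and padding is needed with probability at most $0.01$. Predict $1$ within distance $R+r$ of the output. With margin $2R+r+1$, the classifier is exact whenever the locator succeeds. The total expected error is below $1/4$.

Taking $\delta=1/(400n)$ gives the stated sample size. ∎

Join a sequence of bounded-degree expanders with girth tending to infinity [18] into a chain by single edges. The resulting graph does not embed coarsely into Hilbert space [21]. Both of its sample complexities therefore lie between $\Omega(\log^*r)$ and $\log^*r\cdot(\log\log^*r)^{O(1)}$.

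In particular, the tower in Theorem 4.2 is unavoidable, and its height is optimal up to polylogarithmic factors in $n$. The example also shows why Chapter 6 must require a bound that is uniform in $r$.

## 7.2 Spaces that can be rescaled

**Corollary 7.2.** *(All or nothing)* Suppose a separable space has, for every $s>0$, a bijection that multiplies all distances by $s$. Fix any $r>0$. Then $N_{\rm desc}(r)$ is finite if and only if the space embeds coarsely into Hilbert space. Likewise, $N_{\rm loc}(r)$ is finite if and only if it has Property A.

**Proof** Rescaling the inputs and outputs shows that both quantities are constant in $r$. Apply Theorems 6.1 and 6.2. ∎

The 2-Wasserstein space over $\mathbb R^3$ has no coarse embedding into Hilbert space [3]. Neither does the space of persistence diagrams with the bottleneck distance [6]. In these spaces no sample size and no margin suffice to describe even one ball privately, in the sense of Definition 3.5.

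The spaces $\ell_1$ and $\ell_2$ embed coarsely but lack Property A, because they contain all Hamming cubes [20]. There a support function can be published, but an interior point cannot.

# Chapter 8. Conclusion

## 8.1 Conclusion

At large scale, every private learner can be replaced, with nearly the same error, by a vote in data-independent random cells. For classification, this identifies the geometry behind each of the two releases proposed in [22]. Support functions correspond exactly to coarse embeddings into Hilbert space, and interior points correspond exactly to Property A.

## 8.2 Future Work

The results concern sample size. They give no bound on running time, and they do not determine the smallest usable margin in a given space. It also remains open whether the $\log\log^*r$ factors in Theorem 7.1 can be removed, and which growth rates above $\log^*r$ can occur.
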